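# A Model with a Nearly Constant Tangent Kernel Can Be Exponentially Far from Every Path Kernel Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Domingos (2020) wrote models trained by gradient descent as path kernel machines whose coefficients depend on the query. This dependence can be removed if the tangent kernel is constant. We determine exactly what it costs to remove it when the tangent kernel is nearly constant. Consider least squares on $m$ examples, with a tangent kernel that stays within a factor $1\pm\delta$ of its time average. The distance from the learned model to the nearest path kernel machine with constant coefficients is then at most $\sqrt{(1-\delta^2)^{-m}-1}$ times the norm of the kernel regression solution. This is optimal for every $m$ and $\delta$, even among models whose tangent kernel is within $1\pm\delta$ of the dot product at every parameter vector. For a given training set, the role of $m$ is played by the number of scales in the spectrum of its Gram matrix. For random examples and queries, approximation by a path kernel machine has a sharp threshold at $\delta=\sqrt{(\ln m)/m}$.

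## 1 Introduction

A kernel machine predicts by comparing the query with each training example and adding up the results with fixed weights. Domingos (2020) showed that gradient descent produces a formula of this shape for any differentiable model. Its kernel, the path kernel, is the integral over training of the tangent kernel (Jacot et al., 2018). As he points out, the weights in his formula vary with the query, so the natural improvement would be to make them constant at the price of a small error. The most favorable case is a model whose tangent kernel hardly changes, and we solve this case exactly for the squared loss. The error is bounded independently of the training time, the number of parameters and the conditioning of the data. But small changes in the kernel can compound, once per training example. With 50,000 examples and a kernel that never changes by more than 5%, the worst-case error is about $10^{27}$ times the size of the kernel regression solution.

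## 2 Drifting Kernels

Let $f_w(x)$ be a real-valued model, continuously differentiable in $w\in\mathbb R^d$. As in Domingos (2020), we work in the limit of small learning rates. A *run* is thus a solution on $[0,T]$ of

$$\frac{dw}{dt}=-\nabla L(w),\qquad L(w)=\frac12\sum_{i=1}^m\big(f_w(x_i)-y_i^*\big)^2 .$$

Write $f_t=f_{w(t)}$. The tangent kernel at time $t$ and the path kernel are

$$K_t(x,x')=\nabla_w f_{w(t)}(x)\cdot\nabla_w f_{w(t)}(x'),\qquad K^p_T=\int_0^T K_t\,dt .$$

Domingos's formula is $f_T(x)=f_0(x)+\sum_i a_i(x)K^p_T(x,x_i)$. We reserve the term *path kernel machine* for a function of this form with constant $a_i$.

The dependence of $a_i$ on $x$ has drawn attention before. Courtois et al. (2022) note that it hinders interpretation. Chen et al. (2021) and Bell et al. (2023) obtain constant coefficients for modified kernels by restricting how the loss derivatives change during training. Bell et al. ask for other conditions under which a single kernel machine suffices, and leave the squared loss open. Guo et al. (2026) add second-order corrections to the formula.

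A separate literature compares a model with its linearization. The bounds of Chizat et al. (2019) depend on the training time or on a condition number, and Boix-Adserà and Littwin (2023) find the optimal dependence on time in that setting. The work closest to ours in technique is by Gupta et al. (2021), who show that gradient flow on a convex quadratic in $m$ dimensions travels, in the worst case, $\Theta(\sqrt m)$ times the initial distance to the optimum. This suggests that a relative perturbation $\delta$ of the kernel should cause an error of order $\delta\sqrt m$. We will see that this holds only while $\delta\sqrt m$ is bounded.

Throughout, $0<\delta<1$ and $\alpha=\arcsin\delta$. For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite on the whole input space, queries included.

**Definition 1.** A run has *drift at most $\delta$* relative to a kernel $K$ if $(1-\delta)K\preceq K_t\preceq(1+\delta)K$ for all $t\in[0,T]$.

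Such a $K$ has rank at most $d$. Hence $K(x,x')=\phi(x)\cdot\phi(x')$ for features $\phi(x)$ that span a finite-dimensional space. The function $\theta\cdot\phi$ has kernel norm $\|\theta\cdot\phi\|_K=\|\theta\|$.

**Definition 2.** The *scale* $B$ of the problem is the kernel norm of the minimum-norm least-squares fit to the values $y_i^*-f_0(x_i)$. The *defect* of the run is

$$D_T=\min_{a\in\mathbb R^m}\Big\|f_T-f_0-\sum_i a_iK(\cdot,x_i)\Big\|_K .$$

The minimizing machine differs from the model by at most $D_T\sqrt{K(x,x)}$ at every query $x$. When $K=K_T^p/T$, the defect is the distance to the nearest path kernel machine.

**Theorem 1.** *Every run with drift at most $\delta$ relative to $K$ satisfies*

$$D_T^2\le B^2\big[(1-\delta^2)^{-m}-1\big],\qquad \|f_T-f_0\|_K\le 2B(1-\delta^2)^{-m/2}.$$

*If $9\delta^2<8$ and the nonzero eigenvalues of the Gram matrix $\big(K(x_i,x_j)\big)$ occupy $N$ of the intervals $[2^l,2^{l+1})$, $l\in\mathbb Z$, then also*

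$$D_T^2\le B^2\big[(1-9\delta^2/8)^{-N}-1\big].$$

**Proof.** Since $K_t\preceq(1+\delta)K$, every linear relation among the features $\phi(x)$ also holds among the gradients $\nabla_wf_{w(t)}(x)$. The gradients are therefore a linear function of the features, and $K_t(x,x')=\phi(x)\cdot A_t\phi(x')$ for a symmetric matrix $A_t$ with spectrum in $[1-\delta,1+\delta]$.

Let $H=\sum_i\phi(x_i)\phi(x_i)^\top$, which has the same nonzero eigenvalues as the Gram matrix. We may assume $H\ne0$. Let $\theta^*$ represent the fit in Definition 2, so that $\theta^*$ lies in the range of $H$ and has norm $B$. The chain rule and the normal equations give $f_t=f_0+\theta(t)\cdot\phi$, where $\theta(0)=0$ and $\theta'=-A_tH(\theta-\theta^*)$. Thus $u=\theta-\theta^*$ satisfies

$$u'=-Hu+z,\qquad \|z\|\le\delta\|Hu\|. \tag{1}$$

The defect is the norm of the component $u_0$ of $u$ in $\ker H$, and $u_0(0)=0$.

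Split the nonzero eigenvalues of $H$ into $k$ groups, and choose $\mu_1>\dots>\mu_k>0$ and $\gamma\in(0,1)$ such that

$$\delta^2\lambda^2\le\gamma\mu_j(2\lambda-\mu_j)\quad\text{for every }\lambda\text{ in group }j. \tag{2}$$

For the first two claims, each distinct eigenvalue is a group, with $\mu_j=\lambda$, $\gamma=\delta^2$ and $k\le m$. For the third, each occupied interval $[2^l,2^{l+1})$ is a group, with $\mu_j=\frac43 2^l$ and $\gamma=9\delta^2/8$. In that case (2) reads $(4\lambda-3\mu_j)(2\lambda-3\mu_j)\le0$, which holds on the interval. Let $u_j$ and $z_j$ be the components of $u$ and $z$ in the eigenspaces of group $j$, with index $0$ denoting $\ker H$.

We will enclose $u(t)$ in a moving ellipsoid, a device from control theory (Schweppe, 1968). Its shape is given by positive functions $R_1,\dots,R_k$ solving

$$R_j'=\nu-\mu_jR_j,\qquad R_j(0)=1,\qquad \nu=\gamma\max_{1\le j\le k}\mu_jR_j. \tag{3}$$

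Let $Z(t)=\int_0^t\nu$, so that $R_j\le1+Z$. The main step is to show that (3) has a solution with

$$1+Z(t)\le(1-\gamma)^{-k}\quad\text{for all }t. \tag{4}$$

We build it in phases. Put $Y_j=\mu_jR_j$. Each phase has a *leader* $j$ for which $Y_j$ is maximal when the phase begins, and the first leader is $1$. During the phase we solve the linear system obtained by setting $\nu=\gamma Y_j$. Then $Y_j'=-\mu_j(1-\gamma)Y_j$, so $\nu$ and all the $R_i$ stay positive. The phase ends at the first time, if any, that $Y_l=Y_j$ for some $l>j$, and this $l$ becomes the leader. For $i<j$,

$$(Y_i-Y_j)'=-\mu_i(Y_i-Y_j)-(\mu_i-\mu_j)(1-\gamma)Y_j\le-\mu_i(Y_i-Y_j),$$

so $Y_i\le Y_j$ persists. The leader is therefore maximal throughout its phase, and (3) holds. Since the leader's index only increases, there are at most $k$ phases.

While $j$ leads, $R_j'=-\frac{1-\gamma}{\gamma}\nu$. Because $R_j$ stays positive, a phase beginning at time $t_0$ increases $Z$ by at most

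$$\frac{\gamma}{1-\gamma}R_j(t_0)\le\frac{\gamma}{1-\gamma}\big(1+Z(t_0)\big).$$

Each phase thus multiplies $1+Z$ by at most $1/(1-\gamma)$, which proves (4).

Now fix $\varepsilon\in(0,1)$, set $\mu_0=0$ and $R_0=\varepsilon+Z$, and let $V=\sum_{j=0}^k\|u_j\|^2/R_j$. By (1) and (3),

$$V'=\sum_{j=0}^k\left(-\frac{u_j\cdot(2H-\mu_jI)u_j}{R_j}+\frac{2u_j\cdot z_j}{R_j}-\frac{\nu\|u_j\|^2}{R_j^2}\right).$$

The last two terms of the $j$th summand add up to at most $\|z_j\|^2/\nu$. By (1), (2) and the inequality $\gamma\mu_j/\nu\le1/R_j$,

$$\frac{\|z\|^2}{\nu}\le\sum_{j=1}^k\frac{\gamma\mu_j}{\nu}\,u_j\cdot(2H-\mu_jI)u_j\le\sum_{j=1}^k\frac{u_j\cdot(2H-\mu_jI)u_j}{R_j},$$

where we used that each quadratic form is nonnegative by (2). Hence $V'\le0$ and $V(T)\le V(0)=B^2$. It follows that $\|u_0(T)\|^2\le(\varepsilon+Z(T))B^2$ and $\|u(T)\|^2\le(1+Z(T))B^2$. All three claims follow from (4) on letting $\varepsilon\to0$ and using $\|\theta\|\le B+\|u\|$. ∎

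**Remark 1.** With $\kappa=(1+\delta)/(1-\delta)$, the factor $(1-\delta^2)^{-1}$ equals $(\kappa+1)^2/(4\kappa)$, the constant in the inequality of Kantorovich (1948). That inequality says that a positive definite matrix with condition number at most $\kappa$ turns no vector by more than the angle $\alpha$.

**Remark 2.** Mirror descent pays this factor only once. Suppose that $A_t=(\nabla^2\Phi(\theta))^{-1}$ for a potential $\Phi$ whose inverse Hessian has spectrum in $[1-\delta,1+\delta]$ everywhere. Then $\nabla\Phi(\theta)-\nabla\Phi(0)$ stays in the range of $H$ (Gunasekar et al., 2018). This vector is an averaged Hessian applied to $\theta$, so $\theta$ is within angle $\alpha$ of that range. At convergence the defect is therefore at most $B\tan\alpha$, which is the bound of Theorem 1 for $m=1$.

**Remark 3.** The usual path-length argument gives $D_T\le\frac{\delta}{1-\delta}B\sqrt{\lambda_{\max}/\lambda_{\min}}$, in terms of the extreme nonzero eigenvalues of $H$. (Indeed $\|u_0'\|\le\delta\|Hu\|$, while $\sqrt{u\cdot Hu}$ decreases at rate at least $(1-\delta)\sqrt{\lambda_{\min}}\|Hu\|$.) Since $N\le2+\log_2(\lambda_{\max}/\lambda_{\min})$, the last claim of Theorem 1 lowers the exponent of the condition number from $1/2$ to $O(\delta^2)$ for small $\delta$. The first claim removes the condition number altogether.

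We now show that a model can pay the factor $m$ times. Our examples satisfy a much stronger condition than Definition 1.

**Definition 3.** A *$\delta$-uniform model* is a model $f_w(x)=\Psi(w)\cdot x$, with inputs in the unit ball of $\mathbb R^d$ and initial parameters $w=0$, where $\Psi:\mathbb R^d\to\mathbb R^d$ is smooth, $\Psi(0)=0$, and

$$(1-\delta)I\preceq D\Psi(w)D\Psi(w)^\top\preceq(1+\delta)I\quad\text{for every }w.$$

On any data, every run of such a model has drift at most $\delta$ relative to the dot product. For a training set $S$, let $\ell_S(\theta)=\frac12\sum_i(\theta\cdot x_i-y_i^*)^2$ be the loss of ordinary linear regression.

**Definition 4.** A smooth curve $c:[0,\infty)\to\mathbb R^d$ with $c(0)=0$ is *admissible* for $S$ if $c'(s)$ and $-\nabla\ell_S(c(s))$ are nonzero and make an angle less than $\alpha$ for all $s$, and are equal outside a compact subinterval of $(0,\infty)$.

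An admissible curve converges to a minimizer $c(\infty)$ of $\ell_S$. It is injective on $[0,\infty]$, because $\ell_S$ strictly decreases along it.

**Lemma 1.** *Let $c_S$ be an admissible curve for each $S$ in a finite family. Suppose that $c_S(s)\ne c_{S'}(s')$ whenever $S\ne S'$, $0<s<\infty$ and $0\le s'\le\infty$. Then for some $\delta'<\delta$ there is a single $\delta'$-uniform model whose run on each $S$ traces all of $c_S$. Along each run, $\Psi(w(t))=w(t)$ for all $t$, and $D\Psi(w(t))=I$ for all large $t$.*

**Proof.** By compactness, all the angles in Definition 4 are at most some $\alpha_0<\alpha$. Fix one curve $c$, and let $J$ be its compact interval. Put $g=\nabla\ell_S(c(s))$ and $v=c'/\|c'\|$, and write

$$-g/\|g\|=v\cos\omega+h,\qquad h\perp v,\quad\|h\|=\sin\omega,\quad 0\le\omega\le\alpha_0 .$$

Define

$$E(s)=-vh^\top-\frac{hh^\top}{1+\cos\omega}.$$

This matrix is smooth in $s$ and vanishes outside $J$. Direct calculation gives

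$$Ev=0,\qquad -(I+E)^\top g=(\|g\|\cos\omega)\,v. \tag{5}$$

For $\xi\in[0,1]$, the squared singular values of $I+\xi E$ lie in $[1-\sin\omega,\,1+\sin\omega]$. To see this when $h\ne0$, note that $I+\xi E$ is the identity on the orthogonal complement of $v$ and $h$. In the basis $v,\,h/\|h\|$ it is

$$\begin{pmatrix}1&-\xi\sin\omega\\0&1-\xi(1-\cos\omega)\end{pmatrix}.$$

At $\xi=1$ its squared singular values are $1\pm\sin\omega$. For other $\xi$, its norm is at most $\sqrt{1+\sin\omega}$ by convexity. Its determinant is at least $\cos\omega$, so its smaller singular value is at least $\sqrt{1-\sin\omega}$.

Choose a compact interval $J'\subset(0,\infty)$ with $J$ in its interior. By the tubular neighborhood theorem, for some $r_0>0$ the points

$$w=c(s)+y,\qquad s\in\operatorname{int}J',\quad y\perp v(s),\quad\|y\|<r_0,$$

form an open set on which $s$ and $y$ are smooth functions of $w$ and $\nabla s$ is bounded. Given $r<r_0$ and $\varepsilon>0$, choose a smooth $\xi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r,\infty)$, and satisfies $|\rho\,\xi'(\rho)|\le\varepsilon$. A slowly varying function of $\ln\rho$ will do. In the tube, set

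$$\Psi(w)=w+\xi(\|y\|)E(s)y .$$

The correction is supported in the compact set where $s\in J$ and $\|y\|\le r$. The arc $c(J)$ is at positive distance from the other curves and from $c([0,\infty]\setminus\operatorname{int}J')$. For small $r$, therefore, the supports belonging to different curves are disjoint, and each meets the curves only in its own central arc. Adding all the corrections to the identity defines a smooth map $\Psi$ on $\mathbb R^d$.

Since $Dy=I-c'(\nabla s)^\top$ and $Ec'=0$, on each support we have

$$D\Psi=I+\xi E+\xi\,(E'y)(\nabla s)^\top+\xi'(\|y\|)\frac{(Ey)y^\top}{\|y\|}.$$

The last two terms have norm $O(r+\varepsilon)$. For small $r$ and $\varepsilon$, the model is thus $\delta'$-uniform with $\sin\alpha_0<\delta'<\delta$.

On the curve, $\Psi(w)=w$ and $D\Psi=I+E$. By (5), $-\nabla L(c(s))=\beta(s)c'(s)$ for a smooth positive function $\beta$ that equals $1$ outside $J$. The unique run from $0$ is therefore $w(t)=c(s(t))$ with $s'=\beta(s)$. ∎

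It remains to find admissible curves that end far from the span of the data. As in the lower bound of Gupta et al. (2021), we use well-separated eigenvalues, so that the coordinates are fitted one at a time. Our addition is that fitting each coordinate enlarges the errors in the coordinates still to be fitted.

Fix a smooth function $\chi$ with values in $[0,1]$, not identically zero and supported in $[r_1,r_2]\subset(0,\infty)$. Fix also $\tau>0$ and an integer $k\ge1$, and put

$$p=\int_0^\infty\chi(r)e^{-r}dr,\qquad\sigma=p\tau,\qquad q_j=\sigma(1+\sigma^2)^{(k-j)/2}\quad(1\le j\le k).$$

Summing geometric series, and using $\sqrt{1+\sigma^2}-1\le\sigma^2/2$, gives

$$\sum_jq_j^2=(1+\sigma^2)^k-1,\qquad\sum_jq_j\ge\frac2\sigma\big[(1+\sigma^2)^{k/2}-1\big]. \tag{6}$$

**Lemma 2.** *Let $S$ have labels $y_i^*=\theta^*\cdot x_i$, and let $H=\sum_ix_ix_i^\top$. Let $e_0,e_1,\dots,e_k$ be orthonormal, with $He_0=0$ and $He_j=\lambda_je_j$, where $\lambda_j>0$ and $\lambda_j/\lambda_{j+1}>r_2/r_1$. Suppose that $b_j=-\theta^*\cdot e_j>0$ for $1\le j\le k$, and that one of the following holds:*

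*(i) $\tau<\delta$;*

*(ii) $\tau<\tan\alpha$, every ratio $\lambda_j/\lambda_{j+1}$ is at least $\Lambda$, and the remaining nonzero eigenvalues of $H$ are at least $\Lambda\lambda_1$. Here $\Lambda$ is sufficiently large in terms of $k,\alpha,\tau,\chi,\|\theta^*\|$ and $\min_jb_j$.*

*Then there is an admissible curve with $c(\infty)\cdot e_0\ge\sum_jq_jb_j$. Up to time $r_1/\lambda_1$ it is the gradient flow of $\ell_S$.*

**Proof.** For $0\le j\le k$ let $W_j=e_0+\sum_{l>j}q_le_l$. Then $\|W_j\|^2=(1+\sigma^2)^{k-j}$, so $q_j=\sigma\|W_j\|$ for $j\ge1$. Write $u_j=u\cdot e_j$, and let $c=\theta^*+u$, where

$$u'=-Hu+\tau\sum_{j=1}^k\chi(\lambda_js)\,\lambda_ju_j\,\frac{W_j}{\|W_j\|},\qquad u(0)=-\theta^*. \tag{7}$$

Note that $\nabla\ell_S(c)=Hu$. The $j$th term of the sum acts only in the window $[r_1/\lambda_j,\,r_2/\lambda_j]$. These windows are disjoint and occur in order of $j$.

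For $j\ge1$, the coordinate $u_j$ decays at rate $\lambda_j$ and receives inflow from the terms $l<j$, all of it before its own window opens. By induction on $j$, the inflow is nonnegative and $u_j>0$. In particular $Hu\ne0$. Let $M_j$ be $b_j$ plus the total inflow to $u_j$. Then $u_j\le M_j$ at all times, and

$$M_je^{-\lambda_js}\le u_j(s)\le M_je^{r_1}e^{-\lambda_js}\qquad(s\ge r_1/\lambda_j). \tag{8}$$

Hence $Q_j=\tau\int_0^\infty\chi(\lambda_js)\lambda_ju_j\,ds$ is at least $\sigma M_j$. With $\Delta=c(\infty)\cdot e_0$, adding up all inflows gives

$$\Delta e_0+\sum_j(M_j-b_j)e_j=\sum_jQ_j\frac{W_j}{\|W_j\|}.$$

Take the dot product with $W_0$, and use $W_0\cdot W_j=\|W_j\|^2$:

$$\Delta+\sum_jq_j(M_j-b_j)=\sum_jQ_j\|W_j\|\ge\sum_jq_jM_j .$$

Thus $\Delta\ge\sum_jq_jb_j$.

We now check the angle. At most one term of the sum in (7) is active at a time, so $\|u'+Hu\|\le\tau\|Hu\|$. Under (i), the angle is therefore at most $\arcsin\tau<\alpha$.

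Under (ii), let $C$ denote constants depending only on the quantities listed there. By (8), $Q_j\le\tau e^{r_1}M_j$. Since $M_j\le b_j+\sum_{l<j}Q_l$, all $M_j$ are at most $C$. Consider a time in the $j$th window. The component of $Hu$ along $e_j$ is at least $\lambda_jb_je^{-r_2}$. Its components along $e_l$ with $l>j$ are at most $C\lambda_j/\Lambda$. By (8), its components along $e_l$ with $l<j$ are at most $C\lambda_j\sup_{\rho\ge\Lambda}\rho e^{-r_1\rho}$. This last bound also holds for the norm of the rest of $Hu$, which follows ordinary gradient flow. As $\Lambda\to\infty$, we therefore have, uniformly in the window,

$$-Hu=\lambda_ju_j\big(-e_j+o(1)\big),\qquad u'=\lambda_ju_j\Big(-e_j+\tau\chi(\lambda_js)\frac{W_j}{\|W_j\|}+o(1)\Big).$$

Since $W_j\perp e_j$, the angle is at most $\arctan\tau+o(1)$, which is less than $\alpha$ for large $\Lambda$. ∎

Together the lemmas show that the first bound of Theorem 1 is exact, including when the reference kernel is the path kernel itself.

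**Theorem 2.** *Let $m\ge1$ and $G<(1-\delta^2)^{-m}-1$. There are a $\delta$-uniform model with $m+1$ parameters and a set of $m$ examples, labeled by a linear function of norm one, such that the training loss tends to zero and the following hold for all large $T$.*

*(a) Relative to both the dot product and $K_T^p/T$, the run has drift at most $\delta$ and $D_T^2>GB^2$.*

*(b) There is a unit query $x$ with $K_T^p(x,x_i)=0$ for every $i$ and $f_T(x)^2>G$.*

**Proof.** We have $1+\tan^2\alpha=(1-\delta^2)^{-1}$, and $p$ can be made arbitrarily close to $1$. So we can choose $\chi$ and $\tau<\tan\alpha$ with $(1+\sigma^2)^m-1>G$. Let $k=m$, let $e_0,\dots,e_m$ be the standard basis, and put

$$x_j=\Lambda^{(1-j)/2}e_j,\qquad b_j=\frac{q_j}{(\sum_lq_l^2)^{1/2}},\qquad\theta^*=-\sum_jb_je_j .$$

For large $\Lambda$, Lemma 2(ii) and (6) give an admissible curve with $\Delta=c(\infty)\cdot e_0$ satisfying $\Delta^2>G$. Lemma 1 realizes it as the run of a $\delta'$-uniform model, with $\delta'<\delta$. The loss tends to zero, and relative to the dot product we have $B=1$ and $D_T\to\Delta$.

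The tangent kernel equals the dot product from some time on. Hence $K_T^p(x,x')/T=x\cdot\bar A_Tx'$ with $\bar A_T\to I$. Since $\delta'<\delta$, the drift relative to this kernel is at most $\delta$ for large $T$. Its feature map is $x\mapsto\bar A_T^{1/2}x$, and the $x_i$ are linearly independent, so the corresponding scale and defect tend to $1$ and $\Delta$. This proves (a).

For (b), take $x=\bar A_T^{-1}e_0/\|\bar A_T^{-1}e_0\|$. Then $K_T^p(x,x_i)$ is a multiple of $e_0\cdot x_i=0$, while $f_T(x)\to\Delta$. ∎

**Remark 4.** In (b), the queries $x$ and $-x$ have the same path kernel values and opposite predictions, so neither an intercept nor an output nonlinearity can repair the approximation. Domingos's coefficients are undefined at these queries, since they are obtained by dividing by $K_T^p(x,x_i)$.

**Remark 5.** The inputs need not have different lengths. The proof applies to any $m$ linearly independent inputs whose Gram eigenvalues are sufficiently separated. For the Gaussian kernel on the points $\varepsilon,2\varepsilon,\dots,m\varepsilon$, the $j$th eigenvalue has exact order $\varepsilon^{2(j-1)}$ as $\varepsilon\to0$ (Barthelmé and Usevich, 2021). The constant is therefore also optimal when the reference kernel is the Gaussian kernel, restricted to these points and one further query.

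The next result shows that no special training set is needed. It applies to any kernel on a finite input space, by taking the feature vectors, suitably scaled, as inputs.

**Theorem 3.** *Let $x_1,\dots,x_m$ be any points of the unit ball that do not span $\mathbb R^d$. Suppose that the nonzero eigenvalues of their Gram matrix occupy $N\ge1$ of the intervals $[2^l,2^{l+1})$. Then there are labels and a $\delta$-uniform model such that, relative to the dot product, $B=1$ and*

$$\lim_{T\to\infty}D_T^2\ge(1+\delta^2/3)^{N/4}-1 .$$

**Proof.** Take one eigenvalue of $H$ from every fourth occupied interval. This gives $k=\lceil N/4\rceil$ eigenvalues with successive ratios greater than $8$. Let $e_1,\dots,e_k$ be corresponding unit eigenvectors, and let $e_0$ be a unit vector in $\ker H$. Since $e^{-1/4}-e^{-2}>0.64$, we can choose $\chi$ supported in $[1/4,2]$ with $p>0.6$. Then $\tau=\delta/(p\sqrt3)$ is less than $\delta$, and $\sigma^2=\delta^2/3$. Define $b_j$ and $\theta^*$ as in the preceding proof, and apply Lemma 2(i), (6) and Lemma 1. ∎

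For $\delta\le1/2$, Theorems 1 and 3 show that on every such set of inputs the worst-case value of $\ln(1+D_T^2/B^2)$ is $\Theta(\delta^2N)$, with absolute constants.

So far the query has been chosen adversarially, and the model has been chosen with knowledge of the training set. Our last result removes both features.

**Theorem 4.** *Let $m\ge2$ and $\delta\le1/2$, let $x_1,\dots,x_m$ be drawn independently from a distribution $P$, and put*

$$\mathcal E_T=\min_{a\in\mathbb R^m}\ \mathbb E_{x\sim P}\Big(f_T(x)-f_0(x)-\sum_ia_iK_T^p(x,x_i)\Big)^2 .$$

*(a) Let $K$ be a kernel of finite rank with $K(x,x)\le1$, fixed before the sample is drawn. With probability at least $1-1/m^2$, every run on these inputs with drift at most $\delta$ relative to $K$ satisfies*

$$\mathcal E_T\le360\,B^2\,(1-\delta^2)^{-m}\,\frac{\ln m}{m}.$$

*(b) For every $\eta\in(0,1)$ there are a distribution $P$, a linear target of norm one and a $\delta$-uniform model, all fixed before the sample is drawn, such that with probability at least $1-e^{-\eta^2m/2}$, for all large $T$,*

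$$\mathcal E_T\ge\frac{\eta^2}{20\,\delta^2m^2}\Big[(1-\delta^2)^{-(1-\eta)m/2}-1\Big]^2 .$$

**Proof.** (a) We use the notation of the proof of Theorem 1, and put $\Sigma=\mathbb E\,\phi\phi^\top$ and $\lambda=30(\ln m)/m$. We first show, by a standard concentration argument, that with the stated probability

$$v\cdot\Sigma v\le\lambda\|v\|^2\quad\text{for all }v\in\ker H. \tag{9}$$

This is trivial if $\|\Sigma\|\le\lambda$, so assume $\lambda<\|\Sigma\|\le1$.

We need the following form of the matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent symmetric matrices with mean zero, $\lambda_{\max}(X_i)\le R$ and $\sum_i\mathbb EX_i^2\preceq U$. Then for $s\ge\sqrt{\|U\|}+R/3$,

$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge s\Big]\le\frac{4\operatorname{tr}U}{\|U\|}\exp\Big(\frac{-s^2/2}{\|U\|+Rs/3}\Big).$$

Let $\psi_i=(\Sigma+\lambda I)^{-1/2}\phi(x_i)$ and $M=\mathbb E\,\psi_i\psi_i^\top$. Then $\|\psi_i\|^2\le1/\lambda$, $\operatorname{tr}M\le1/\lambda$ and $1/2\le\|M\|\le1$. Apply the inequality with $X_i=(M-\psi_i\psi_i^\top)/m$, $R=1/m$, $U=M/(\lambda m)$ and $s=1/2$. The failure probability is at most $(8/\lambda)e^{-\lambda m/10}\le1/m^2$. Outside that event, $\Sigma-H/m\preceq(\Sigma+\lambda I)/2$, which gives (9).

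The path kernel is $T\phi(x)\cdot\bar A\phi(x')$, where $\bar A$ is the time average of $A_t$ and has condition number at most $3$. The subspaces $\bar A(\operatorname{range}H)$ and $\ker H$ are orthogonal complements for the inner product defined by $\bar A^{-1}$. So $\theta(T)$ is the sum of a vector in the first subspace and a vector $v\in\ker H$ with $\|v\|^2\le3\|\theta(T)\|^2$. The first summand represents a function $\sum_ia_iK_T^p(\cdot,x_i)$. By (9) and Theorem 1,

$$\mathcal E_T\le v\cdot\Sigma v\le12\lambda B^2(1-\delta^2)^{-m}.$$

(b) Let $n=\lceil6m/\eta\rceil\le7m/\eta$, and work in $\mathbb R^{n+2}$. Let $P$ be uniform on $n$ points, one on each of the first $n$ positive coordinate axes. Of these, $2m$ are *long*, with length one. The others are *short*, and the $j$th of them has squared length $(m\Lambda)^{-j}$. The target $\theta^*$ has its first $n$ coordinates equal to $-1/\sqrt n$ and its last two equal to zero.

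Identify a sample with the number of times each point occurs in it. Call it *good* if it contains $k\ge(1-\eta)m$ distinct short points. Whatever the earlier draws, each draw is a new short point with probability at least $1-3m/n\ge1-\eta/2$. By comparison with a binomial variable and Hoeffding's inequality, the sample is good with probability at least $1-e^{-\eta^2m/2}$.

Fix $\chi$ and $\tau<\tan\alpha$. For a good sample $S$, let $e_1,\dots,e_k$ be the directions of its short points, in order of decreasing length. Let $e_0$ be the normalized sum of the long points missing from $S$, of which there are at least $m$. Each nonzero eigenvalue of $H$ is a squared length times a count between $1$ and $m$, so the separation conditions of Lemma 2(ii) hold. If $\Lambda$ is large, we obtain for every good $S$ an admissible curve $c_S$ with

$$\Delta_S=c_S(\infty)\cdot e_0\ge\frac{2}{\sigma\sqrt n}\big[(1+\sigma^2)^{(1-\eta)m/2}-1\big], \tag{10}$$

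by (6). Since $\lambda_1\le1/\Lambda$, we may also assume that each curve follows ordinary gradient flow up to time $2$.

We use the last two coordinates to separate the curves. Choose pairwise nonparallel nonzero vectors $\zeta_S$ in their plane, and a smooth nondecreasing function $\pi$ that is zero on $[0,1]$, positive afterwards, and one on $[2,\infty)$. Add $\pi(s)\zeta_S$ to $c_S(s)$. This leaves $\nabla\ell_S$ unchanged, so the curves remain admissible if the $\zeta_S$ are small.

Suppose now that $c_S(s)=c_{S'}(s')$ with $0<s<\infty$. If $s>1$, the last two coordinates show that $S=S'$. If $s\le1$, they show that $s'\le1$. In that case, for each support point $x$, the coordinate of $c_S(s)-\theta^*$ along $x$ is $n^{-1/2}\exp(-s\,m_x\|x\|^2)$, where $m_x$ is the count of $x$ in $S$. Thus $s\,m_x=s'm_x'$ for all $x$. Summing over $x$ gives $s=s'$, and again $S=S'$. Lemma 1 therefore provides one model that realizes all the curves.

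On a good sample, $K_T^p/T$ tends to the dot product. The functions $x\mapsto x\cdot x_i$, for the distinct training points, are linearly independent in $L^2(P)$. Hence $\mathcal E_T$ tends to the squared $L^2(P)$ distance from $x\mapsto c_S(\infty)\cdot x$ to their span. Every function in that span vanishes at the missing long points, where the squares of the limiting predictions add up to at least $\Delta_S^2$. By (10) and $\sigma^2\le\tan^2\alpha\le4\delta^2/3$,

$$\lim_{T\to\infty}\mathcal E_T\ge\frac{\Delta_S^2}{n}\ge\frac{3\eta^2}{49\,\delta^2m^2}\big[(1+\sigma^2)^{(1-\eta)m/2}-1\big]^2 .$$

Since $3/49>1/20$, the claim follows if $\chi$ and $\tau$ were chosen with $\sigma$ close enough to $\tan\alpha$. ∎

**Remark 6.** Let $\delta^2=A(\ln m)/m$ for a constant $A>0$, and let $B\le1$. Then $(1-\delta^2)^{-m}=m^{A+o(1)}$. If $A<1$, part (a) shows that with high probability every such run is within mean squared error $m^{A-1+o(1)}\to0$ of a path kernel machine, uniformly in $T$. If $A>1$, part (b) with small $\eta$ gives errors of at least $m^{(1-\eta)A-1-o(1)}\to\infty$. The threshold is thus $\delta=\sqrt{(\ln m)/m}$, including the leading constant.

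## 3 Discussion

One might expect Domingos's formula to become an ordinary kernel machine, up to a small error, as soon as the tangent kernel is roughly constant. Theorems 1 and 2 say how constant it must be. A defect of at most $\varepsilon B$ is guaranteed if and only if $(1-\delta^2)^{-m}\le1+\varepsilon^2$, which for small $\varepsilon$ requires $\delta$ to be at most about $\varepsilon/\sqrt m$. No fixed tolerance works for all sample sizes. In particular, observing that a tangent kernel changed by only a few percent does not by itself certify that the trained model is close to a kernel machine.

The examples also limit the reading of learned weights as a superposition of training examples. In Theorem 2, the part of the learned function that lies in the span of the examples has norm about $B$, and the remainder is exponentially larger. This happens although the model's gradients define almost the same similarity everywhere in parameter space, and although the loss decreases monotonically to zero. Equation (7) shows how: an error in a direction where the loss is steep is exchanged for errors in directions where it is flatter, and these are exchanged in their turn.

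On the positive side, the upper bounds need no control of the model's second derivatives and hold at all times. When the Gram matrix has condition number polynomial in $m$, only $O(\log m)$ scales are occupied, and drift $o(1/\sqrt{\log m})$ already makes the defect $o(B)$. The proof of Theorem 1 uses only inequality (1), the relative-error condition studied in optimization (see Vernimmen and Glineur, 2025). It therefore also bounds how far any time-varying preconditioner with spectrum in $[1-\delta,1+\delta]$ can move least-squares gradient flow away from the span of the data.

Our lower bounds concern the class of all smooth models, as Domingos's claim does. The models we construct have large second derivatives and are not standard networks, and the exponential examples use very long training times. It remains open whether common architectures compound their drift in this way. It is also open what the exact bound is for other convex losses, and for learning rates that do not tend to zero.
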